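# TopP&R Revisited: An Elementary Proof of Consistency with Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Kim, Jang, Kim and Yoo that Topological Precision and Recall (TopP&R) is consistent under adversarial noise. The original argument shows that a bootstrap confidence band stays valid after corruption, and it rests on a strong approximation theorem. We show that validity of the band is unnecessary. The bootstrap threshold only has to lie in a wide interval, and classical inequalities for sums of real random variables place it there. We recover the error bound with the original exceptional sets and with explicit constants, without assuming densities. As printed, the theorem is false: it omits two conditions that its proof uses, and its main-text version omits a sampling term. We restore all three and show by counterexamples that none can simply be dropped.

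## 1 Introduction

Precision and recall describe the fidelity and the diversity of a generative model through the supports of the real and generated distributions [2]. These supports must be estimated from samples that may contain outliers. Kim et al. [1] proposed TopP&R, which keeps the region where a kernel density estimator (KDE) exceeds the width of a bootstrap confidence band. Their main theorem says that the scores converge to the population values even when an adversary replaces part of the data ([1, Theorem 4.2], stated formally as [1, Theorem E.9]).

Their proof starts from Neumann's bootstrap theorem [3], which is obtained by strong approximation. It then couples the clean and corrupted bootstraps, and uses a Gaussian limit to estimate the gaps between nearby quantiles. All of this serves to locate the threshold very accurately. Support estimation, however, raises only two questions: 1) Is the threshold above anything the outliers can produce alone? 2) Is it below the KDE on most of the support? Rough estimates answer both.

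Our contributions are 1) a self-contained proof that uses no bootstrap limit theorem, Gaussian process, coupling or quantile gap; 2) a single counting argument that turns support recovery into all the error bounds; 3) counterexamples that explain the corrections to the statement. The corrections are that the distributions are not point masses, that the band widths tend to zero for the exceptional sets to vanish, and that the sampling error is kept, as it is in [1, Theorem E.9].

## 2 Background

**Notation.** The real and generated distributions on $\mathbb R^d$ are $P$ and $Q$. The observed samples are $\mathcal X=\{X_1,\dots,X_n\}$ and $\mathcal Y=\{Y_1,\dots,Y_m\}$. For a kernel $K$ and bandwidth $h_n$, put
$$\hat p(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad p_{h_n}(x)=\frac1{h_n^d}\int K\Big(\frac{x-y}{h_n}\Big)\,dP(y).$$
Define $\hat q$ and $q_{h_m}$ likewise. Limits are taken along any sequence with $n,m\to\infty$.

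**Precision and recall.** The targets are $\mathrm{precision}_P(Q)=Q(\operatorname{supp}P)$ and $\mathrm{recall}_Q(P)=P(\operatorname{supp}Q)$. Among the $Y_j$ in $\operatorname{supp}Q$, the proportion that lie in $\operatorname{supp}P$ is denoted by $\mathrm{precision}_P(\mathcal Y)$. The quantity $\mathrm{recall}_Q(\mathcal X)$ is defined symmetrically.

**Confidence bands.** The upper $\alpha$-quantile of $Z$ is the least $c$ with $\mathbb P(Z>c)\le\alpha$. The *population width* $c_P$ is this quantile for $\|\hat p-p_{h_n}\|_\infty$ when the sample is IID from $P$. The *bootstrap width* $c_{\mathcal X}$ is this quantile, given $\mathcal X$, for $\|\hat p^*-\hat p\|_\infty$. Here $\hat p^*$ is the KDE of $n$ draws with replacement from $\mathcal X$. Define $c_Q$ and $c_{\mathcal Y}$ likewise.

**Exponential inequalities.** Let $W$ be a finite sum of independent centered real random variables, each at most $b$ in absolute value, and let $\sigma^2=\operatorname{Var}W$. Bernstein's inequality [4] gives
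$$\mathbb P(|W|>u)\le2\exp\Big(-\frac{u^2}{2\sigma^2+bu}\Big),\qquad u>0.\tag{1}$$
Kolmogorov's converse inequality ([5]; see [6, Lemma 8.1]) gives an absolute constant $A\ge9$ such that, for $b=1$ and $\sigma>0$,
$$\mathbb P(W>u)\ge\exp(-0.6\,u^2/\sigma^2)\qquad\text{whenever }A\sigma\le u\le\sigma^2/A.\tag{2}$$
Applying (2) at $M\sigma$ for each fixed $M\ge A$ shows that, for $b=1$,
$$\sigma\to\infty,\quad\alpha\to0,\quad\mathbb P(W>u)\le\alpha\qquad\Longrightarrow\qquad u/\sigma\to\infty.\tag{3}$$
We also use Hoeffding's inequality [4]: an average of $m$ IID indicators exceeds its mean by more than $\epsilon$ with probability at most $e^{-2m\epsilon^2}$, and the same holds for the lower tail.

## 3 Robust support estimation without a valid band

### 3.1 Topological precision and recall

The estimated supports are $\hat{\mathcal S}_P=\{\hat p>c_{\mathcal X}\}$ and $\hat{\mathcal S}_Q=\{\hat q>c_{\mathcal Y}\}$. The scores of [1] are
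$$\mathrm{TopP}_{\mathcal X}(\mathcal Y)=\frac{\#\{j:Y_j\in\hat{\mathcal S}_P\cap\hat{\mathcal S}_Q\}}{\#\{j:Y_j\in\hat{\mathcal S}_Q\}},\qquad
\mathrm{TopR}_{\mathcal Y}(\mathcal X)=\frac{\#\{i:X_i\in\hat{\mathcal S}_P\cap\hat{\mathcal S}_Q\}}{\#\{i:X_i\in\hat{\mathcal S}_P\}}.$$
The ratio $0/0$ may be given any value in $[0,1]$. Our proof applies equally with non-strict inequalities in the estimated supports.

### 3.2 Overview of the proof

Suppose a fraction $\rho_n$ of $\mathcal X$ is corrupted. We prove that, with probability at least $1-\alpha$,
$$\rho_n\|K\|_\infty h_n^{-d}<c_{\mathcal X}\le\tfrac74c_P.$$
Where $p_{h_n}=0$, only outliers contribute to $\hat p$, so the left inequality rejects the point. Where $p_{h_n}\ge2c_P$, the KDE has small relative error, so the right inequality accepts it.

The left inequality follows from the bootstrap variance at one point. For the right one, we cut space into cubes of side $h_n$. The definition of $c_P$, together with (2), bounds a sum of exponentials over the cubes. By (1), the same sum controls the bootstrap tail. The room between $c_P$ and $\frac74c_P$ absorbs all the losses.

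## 4 Consistency with robustness of TopP&R

We use the data and noise model of [1].

**Assumption 1.** The clean samples $X_1^0,\dots,X_n^0$ and $Y_1^0,\dots,Y_m^0$ are IID from $P$ and $Q$, respectively.

**Assumption 2.** The samples $\mathcal X$ and $\mathcal Y$ arise by replacing at most $n\rho_n$ and $m\rho_m$ clean points in an arbitrary way.

The regularity conditions of [1] are recalled as Assumptions A1 and A2 in Appendix A. The asymptotic regime is also theirs:
$$\alpha\to0,\quad h_n\to0,\quad nh_n^d\to\infty,\quad nh_n^{-d}\rho_n^2\to0,\quad\text{and likewise for }m.\tag{4}$$
We make one more assumption explicit.

**Assumption 3.** Neither $P$ nor $Q$ is a point mass. Moreover $\min\{c_P,\ \log(n/\alpha)/(nh_n^d)\}\to0$, and likewise for $Q$.

The exceptional set for precision is the deterministic set
$$B_{n,m}=\big(\operatorname{supp}P\cap\{p_{h_n}<2c_P\}\big)\ \cup\ \{0<q_{h_m}<2c_Q\}\ \cup\ \big(\{p_{h_n}>0\}\setminus\operatorname{supp}P\big).$$
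Exchanging the roles of the two distributions gives $A_{n,m}$.

**Proposition 4.1.** *Under Assumptions 1–3, A1, A2 and (4),*
$$|\mathrm{TopP}_{\mathcal X}(\mathcal Y)-\mathrm{precision}_P(\mathcal Y)|=O_{\mathbb P}\big(Q(B_{n,m})+\rho_m\big),$$
$$|\mathrm{TopR}_{\mathcal Y}(\mathcal X)-\mathrm{recall}_Q(\mathcal X)|=O_{\mathbb P}\big(P(A_{n,m})+\rho_n\big).$$

**Theorem 4.2.** *Under the same conditions, for all large $n,m$ and every $\delta\in(0,1)$, each of the following holds with probability at least $1-2\alpha-\delta$:*
$$|\mathrm{TopP}_{\mathcal X}(\mathcal Y)-\mathrm{precision}_P(Q)|\le Q(B_{n,m})+\rho_m+\sqrt{2\log(3/\delta)/m},$$
$$|\mathrm{TopR}_{\mathcal Y}(\mathcal X)-\mathrm{recall}_Q(P)|\le P(A_{n,m})+\rho_n+\sqrt{2\log(3/\delta)/n}.$$
*If $c_P,c_Q\to0$, then $Q(B_{n,m})\to0$ and $P(A_{n,m})\to0$.*

**Remark 4.3 (the added conditions).** The original proof uses both conditions. The proof of [1, Claim E.7(v)] takes $c_P,c_Q\to0$ for granted, and this implies the limits in Assumption 3. The proof of [1, Lemma E.3(iii)] uses a positive lower bound on $c_P$, which excludes point masses. Lemma B.2 below gives
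$$c_P\le C\big(\sqrt{\|p_{h_n}\|_\infty\,\eta_n}+\eta_n\big),\qquad \eta_n=\frac{\log(n/\alpha)}{nh_n^d}.\tag{5}$$
Thus $c_P\to0$ for a bounded density if $\eta_n\to0$, and for every $P$ if $\log(n/\alpha)=o(nh_n^{2d})$.

**Remark 4.4 (the original bounds).** The sets in [1, Theorem E.9] have the same form as ours, with a significance level below $\alpha$ and with the closure of $\{p_{h_n}>0\}$. They contain ours, so the bounds stated there follow. Any rate for their mass, such as [1, Lemma 4.3], applies to ours too.

The main-text version [1, Theorem 4.2] leaves the sets unspecified and has no square-root term. That form follows when the supports are infinite. Indeed, $Q$ then has sets of arbitrarily small positive mass, so we can add to $B_{n,m}$ a set whose mass tends to zero but is at least $m^{-1/2}$. For finite supports that form can fail (Section 5.3).

## 5 Sanity checks with toy distributions

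Take $d=1$, $K(x)=(1-|x|)_+$, $m=n$ and $\alpha=1/\log n$. Each example satisfies Assumptions 1, 2, A1, A2 and (4), which are all the hypotheses of [1, Theorem 4.2]. In each, $c_Q\to0$ by (5). We use the notation and lemmas of Appendix B. Claims about samples hold with probability tending to one.

### 5.1 A band that does not shrink

Let $P=\frac12\delta_0+\frac12\mathrm{Unif}[1,2]$ and $Q=\mathrm{Unif}[1,2]$, with $h_n=n^{-2/3}$ and no noise. Assumption 3 holds. The atom gives $v(0)=n/4$, so $T\ge\sqrt n$ by Lemma B.3. On $[1,2]$, Lemma B.2 gives $S=O(n^{1/3})$. Hence $\hat{\mathcal S}_P$ misses $[1,2]$, while $\hat{\mathcal S}_Q$ contains it by Corollary B.4. Therefore $\mathrm{TopP}=0$, although the true precision is $1$.

### 5.2 A point mass with outliers

Let $P=\delta_0$ and $Q=\frac12(\delta_1+\delta_2)$, with $h_n=n^{-1/4}$. Move $r=\lfloor n^{1/4}\rfloor$ real points to $1$ and $r$ generated points to $3$. Then $\|S^*-S\|_\infty=|M-r|$ with $M\sim\mathrm{Binomial}(n,r/n)$. Chebyshev's inequality gives $T\le\sqrt{r/\alpha}<r=S(1)$, so $1\in\hat{\mathcal S}_P$. Also $1\in\hat{\mathcal S}_Q$, by Corollary B.4 applied to $Q$. Therefore $\mathrm{TopP}\ge1/3$, although $c_P=0$ and the true precision is $0$.

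### 5.3 Sampling error

Let $P=\frac12(\delta_0+\delta_1)$ and $Q=\frac12(\delta_1+\delta_2)$, with $h_n=n^{-1/4}$ and no noise. By (5) and Corollary B.4, TopP is the proportion of the $Y_j$ equal to $1$. Its error is of order $m^{-1/2}$. But any sets with $Q(B_{n,m})\to0$ eventually have mass zero, so the error is not $O_{\mathbb P}(Q(B_{n,m})+\rho_m)$.

## 6 Conclusions

TopP&R is consistent because its threshold falls between the height of the outliers and $\frac74$ of the population width. This follows from one-dimensional tail bounds, for distributions with or without a density. Our argument makes no claim about the coverage of the bootstrap band, which the theorem does not need. The examples show two limits of the method: a concentrated component can raise the threshold enough to erase the rest of the support, and a point mass can leave it too low to reject outliers.

# Appendix

## A Assumptions on distributions and kernels

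**Assumption A1.** At every $x\in\operatorname{supp}P$, the balls $\mathcal B(x,\epsilon)$ satisfy $\liminf_{\epsilon\to0}\epsilon^{-d}P(\mathcal B(x,\epsilon))>0$. The same holds for $Q$.

**Assumption A2.** The kernel $K$ is a compactly supported Lipschitz probability density with $K(0)>0$.

The further requirement in [1] that $K$ be of second order is not needed. Fix $a,R>0$ such that $K\ge K(0)/2$ on $\mathcal B(0,a)$ and $K=0$ outside $\mathcal B(0,R)$.

## B Details and proofs for Section 4

Through Corollary B.4 we use only the assumptions on $P$ and $\mathcal X$. We write $h=h_n$ and take $n$ large. The constants $c,C>0$ depend only on $d,K,P$ and may change between lines.

**Rescaling.** Put
$$k_x(y)=\frac{K((x-y)/h)}{\|K\|_\infty}\in[0,1],\qquad\lambda=nh^d,\qquad r=n\rho_n,\qquad L=\log(n/\alpha).$$
Let $S(x)=\sum_ik_x(X_i)$ and $U(x)=\sum_ik_x(X_i)^2$. A superscript $0$ or $*$ denotes the same sum over the clean or bootstrap sample, and $\mathbb P^*$ is the bootstrap law given $\mathcal X$. Set
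$$s=\mathbb ES^0,\qquad w=\mathbb EU^0,\qquad v=w-s^2/n,\qquad\hat v=U-S^2/n,\qquad V=\sup_xv(x).$$
Thus $v$ is the variance of $S^0$, $\hat v$ is the bootstrap variance of $S^*$, and $v\le w\le s$.

Multiplication by $\lambda/\|K\|_\infty$ turns $\hat p$ and $p_h$ into $S$ and $s$. Let $t$ and $T$ be the same multiples of $c_P$ and $c_{\mathcal X}$. Our hypotheses give
$$\lambda\to\infty,\qquad r=o(\sqrt\lambda),\qquad\min(t,L)=o(\lambda).$$

**Variance controls mass.** Since $P$ is not a point mass, there are two balls of positive mass at positive distance from each other. For small $h$, each $k_x$ vanishes on one of them. Cauchy–Schwarz gives $s^2/n\le P(k_x>0)\,w\le(1-c)w$. Hence $w\le Cv$.

Partition $\mathbb R^d$ into half-open cubes $z$ of side $h$. Let $z^+$ be the closed $Rh$-neighborhood of $z$, so that $k_x$ vanishes outside $z^+$ for $x\in z$. Let $v_z=v(x_z)$ be the maximum of $v$ on $z^+$. Covering $z^+$ by balls of radius $ah$ gives a set $F_z\subset z^+$ with
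$$|F_z|\le C,\qquad 1_{z^+}\le C\sum_{x\in F_z}k_x^2.\tag{6}$$
Integrating, we get $nP(z)\le Cv_z$.

A fixed ball of mass at least $3/4$ meets at most $Ch^{-d}$ cubes. So, for small $c$, the family $H$ of cubes with $P(z)\ge ch^d$ has total mass at least $1/2$. Consequently
$$V\ge v_z\ge c\lambda\quad(z\in H),\qquad|H|\ge cn/V.\tag{7}$$

Call a cube *heavy* if $v_z\ge At$, where $A$ is the constant in (2).

**Lemma B.1 (the population width).**

1. $\sqrt V=o(t)$.
2. $\sum_{z\text{ heavy}}\exp(-0.6\,t^2/v_z)\le C\alpha$.
3. $L+r=o(\min(t,\lambda))$.

*Proof.* 1. Apply (3) to $S^0(x)-s(x)$ at a point with $v(x)\ge V/2$. This variance tends to infinity by (7).

2. Let $E_z=\{S^0(x_z)-s(x_z)>t\}$. By the definition of $t$, the union of these events has probability at most $\alpha$.

If $k_{x_z}k_{x_{z'}}\equiv0$, then $E_z$ and $E_{z'}$ have nonpositive covariance. To see this, condition on $I=\{i:k_{x_z}(X_i^0)>0\}$. The events become independent, and their conditional probabilities are a nondecreasing and a nonincreasing function of $|I|$. For each $z$, this applies to all but at most $C$ cubes $z'$.

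Let $N$ count the events that occur in a given finite family of the $E_z$. Then
$$(\mathbb EN)^2\le\mathbb P(N>0)\,\mathbb EN^2\le\alpha\big(C\,\mathbb EN+(\mathbb EN)^2\big).$$
Hence $\sum_z\mathbb P(E_z)\le C\alpha$. For heavy $z$, part 1 gives $A\sqrt{v_z}\le t\le v_z/A$, so (2) gives $\mathbb P(E_z)\ge\exp(-0.6\,t^2/v_z)$.

3. The claim for $r$ follows from $r=o(\sqrt\lambda)$, (7) and part 1. For $L$, passing to subsequences lets us assume that $t/\lambda$ is either bounded away from zero or tends to zero. In the first case $L=o(\lambda)$ by hypothesis, which suffices. In the second, every cube of $H$ is heavy. Parts 1 and 2 and (7) then give
$$C\alpha\ge|H|\,e^{-Ct^2/\lambda}\ge nt^{-2}e^{-o(t)}.$$
Since $t\to\infty$, taking logarithms gives $L=o(t)$. ∎

**Lemma B.2 (the clean sample).** *With probability at least $1-\alpha$, at every point of $\mathbb R^d$,*
$$|S^0-s|+|U^0-w|\le C(\sqrt{Lw}+L).$$

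*Proof.* Moving $x$ to the nearest point of the grid $G=(h/n)\mathbb Z^d$ changes each of $S^0,s,U^0,w$ by at most $C$. So it suffices to treat $x\in G$.

Put $u=2(d+2)(\sqrt{Lw(x)}+L)$. We claim that each of the two deviations exceeds $u$ with probability at most $Cs(x)e^{-(d+2)L}$. If $s(x)\ge1$, this follows from (1), since both variances are at most $w(x)$. If $s(x)<1$, such a deviation forces $S^0(x)>u$. Markov's inequality and the bound $e^k\le1+2k$ on $[0,1]$ give
$$\mathbb P(S^0(x)>u)\le\frac{\mathbb Ee^{S^0(x)}-1}{e^u-1}\le\frac{e^{2s(x)}-1}{e^u-1}\le Cs(x)e^{-u}.$$
This proves the claim. Finally, $\sum_{x\in G}k_x\le Cn^d$, so $\sum_{x\in G}s(x)\le Cn^{d+1}$. The total failure probability is at most $Cn^{d+1}(\alpha/n)^{d+2}\le\alpha$. ∎

Let $\mathcal E$ be the event of Lemma B.2, intersected with the almost sure event that every $X_i^0$ lies in $\operatorname{supp}P$. Corruption changes $S$ and $U$ by at most $r$, and $|S^2-s^2|/n\le2|S-s|$. Thus on $\mathcal E$, by $w\le Cv$ and Lemma B.1(3),
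$$|S-s|+|U-w|+|\hat v-v|\le C(\sqrt{Lv}+L+r)=o\big(v+\min(t,\lambda)\big).\tag{8}$$
This holds uniformly in $x$ and in the corruption.

**Lemma B.3 (the bootstrap width).** *Uniformly on $\mathcal E$, we have $T/\sqrt V\to\infty$ and $r<T\le\frac74t$.*

*Proof.* Write $W=S^*-S$. Under $\mathbb P^*$, each $W(x)$ is a sum of $n$ independent centered variables bounded by $1$, with total variance $\hat v(x)$.

*Lower bound.* At a point with $v(x)\ge V/2$, (7) and (8) give $\hat v(x)\ge V/4$. By (3), $T/\sqrt V\to\infty$. Since $r=o(\sqrt V)$, we get $T>r$.

*Upper bound on one cube.* Put $\theta_z=t^2/(v_z+t)$, which is at least $1$ by Lemma B.1(1). We show that
$$\mathbb P^*\Big(\sup_{x\in z}|W(x)|>\tfrac74t\Big)\le Ce^{-\theta_z}.\tag{9}$$
For $x\in z$, let $x^\ell$ be the lower corner of the dyadic subcube of $z$ of side $2^{-\ell}h$ that contains $x$. There are $2^{\ell d}$ such corners, and $x^\ell$ determines $x^{\ell-1}$.

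By (8), $2\hat v+\frac32t\le\frac94(v_z+t)$ on $z$. So (1) gives
$$\mathbb P^*\big(|W(x^\ell)|>\tfrac32t\big)\le2e^{-\theta_z}.$$
Next, $|k_{x^\ell}-k_{x^{\ell-1}}|\le C2^{-\ell}1_{z^+}$. By (6) and (8), $z^+$ contains at most $C(v_z+t)$ observed points. Hence $W(x^\ell)-W(x^{\ell-1})$ has summands bounded by $C2^{-\ell}$ and variance at most $C4^{-\ell}(v_z+t)$. So (1) gives
$$\mathbb P^*\big(|W(x^\ell)-W(x^{\ell-1})|>2^{-\ell/2}t\big)\le2\exp(-c2^{\ell/2}\theta_z).$$
Fix a constant $\ell_0$ such that $\sum_{\ell>\ell_0}2^{-\ell/2}\le\frac14$ and $c2^{\ell/2}\ge1+\ell d$ for $\ell>\ell_0$. By continuity,
$$W(x)=W(x^{\ell_0})+\sum_{\ell>\ell_0}\big(W(x^\ell)-W(x^{\ell-1})\big).$$
A union bound shows that the probability in (9) is at most $2e^{-\theta_z}\big(2^{\ell_0d}+\sum_{\ell>\ell_0}(2/e)^{\ell d}\big)$, as required.

*Summing over cubes.* For heavy cubes, $\theta_z\ge0.9\,t^2/v_z$ because $A\ge9$. By Lemma B.1(2),
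$$\sum_{z\text{ heavy}}e^{-\theta_z}\le\Big(\sum_{z\text{ heavy}}e^{-0.6t^2/v_z}\Big)^{3/2}\le C\alpha^{3/2}.$$
For the other cubes, $\theta_z\ge t/(A+1)$. Moreover, $W$ vanishes on $z$ unless $z^+$ contains an observed point, which happens for at most $Cn$ cubes. Since $n=\alpha e^L$ and $L=o(t)$,
$$\mathbb P^*\big(\|W\|_\infty>\tfrac74t\big)\le C\alpha^{3/2}+C\alpha e^{L-t/(A+1)}<\alpha.$$
Hence $T\le\frac74t$. ∎

**Corollary B.4.** *On $\mathcal E$,*
$$\{p_h\ge2c_P\}\subset\{\hat p>c_{\mathcal X}\}\subset\{\hat p\ge c_{\mathcal X}\}\subset\{p_h>0\}.$$

*Proof.* If $s(x)\ge2t$, then (8) and $v\le s$ give $S(x)\ge(1-o(1))s(x)>\frac74t\ge T$. If $s(x)=0$, the continuous nonnegative function $k_x$ vanishes on $\operatorname{supp}P$. Then $S^0(x)=0$, and so $S(x)\le r<T$. ∎

**Proof of Proposition 4.1 and Theorem 4.2.** By symmetry it suffices to treat precision. With probability at least $1-2\alpha$, Corollary B.4 holds for both samples. We work on this event and write $B=B_{n,m}$.

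Since $q_{h_m}>0$ on $\operatorname{supp}Q$, every $y\in\operatorname{supp}Q\setminus B$ lies in $\hat{\mathcal S}_Q$. Such a point lies in $\hat{\mathcal S}_P$ exactly when it lies in $\operatorname{supp}P$.

Call an index $j$ *good* if $Y_j=Y_j^0\in\operatorname{supp}Q\setminus B$. Let $b$ be the number of other indices, and let $g$ be the number of good indices with $Y_j\in\operatorname{supp}P$. Write $Q_m^0$ for the empirical measure of the clean generated sample. Each of
$$\mathrm{TopP}_{\mathcal X}(\mathcal Y),\qquad\mathrm{precision}_P(\mathcal Y),\qquad Q_m^0(\operatorname{supp}P)$$
has the form $(g+b_1)/(m-b+b_2)$ with $0\le b_1\le b_2\le b$. Therefore all three lie in $[g/m,(g+b)/m]$. Almost surely, this interval has length
$$b/m\le\rho_m+Q_m^0(B).$$
The right side has mean $\rho_m+Q(B)$, so Markov's inequality proves Proposition 4.1.

Put $\epsilon=\sqrt{\log(3/\delta)/(2m)}$. By Hoeffding's inequality, outside an event of probability at most $\delta$,
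$$Q_m^0(B)\le Q(B)+\epsilon,\qquad|Q_m^0(\operatorname{supp}P)-Q(\operatorname{supp}P)|\le\epsilon.$$
The error in Theorem 4.2 is then at most $Q(B)+\rho_m+2\epsilon$, as claimed.

Finally, suppose $c_P,c_Q\to0$. For $x\in\operatorname{supp}P$ we have $p_h(x)\ge\frac12K(0)h^{-d}P(\mathcal B(x,ah))$, which eventually exceeds $2c_P$ by Assumption A1. The same reasoning applies to $Q$. For $x\notin\operatorname{supp}P$, eventually $p_h(x)=0$. Hence each point of $\operatorname{supp}Q$ is eventually outside $B_{n,m}$, and dominated convergence gives $Q(B_{n,m})\to0$. ∎

## C Related work

**TopP&R.** The closest work is [1], and we know of no other proof of its theorem. The estimator, the exceptional sets, the plan of enclosing the estimated support between two deterministic sets, and the pointwise argument in our last paragraph all come from there. What differs here is the proof of the enclosure and the counting step.

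**Support estimation and evaluation metrics.** Thresholding a KDE to estimate a support was studied by Cuevas and Fraiman [7]. Sykes et al. [8] prove consistency results for precision–recall curves. Their estimators are based on classifiers and have no bootstrap threshold.

**Bootstrap quantiles.** Accurate approximations for suprema of kernel processes come from strong or Gaussian approximation [3, 9]. Maillard and Saumard [10] bound bootstrap quantiles of general empirical processes through concentration inequalities. We use none of these results.

**Techniques.** The individual devices are classical. Pairing upper and lower exponential bounds goes back to Kolmogorov's law of the iterated logarithm [5], and dyadic chaining is also due to him. Localization and discretization are standard in uniform bounds for KDEs; see, for example, [11]. The second-moment step in Lemma B.1 is the Chung–Erdős inequality [12]. The covariance bound proved there is an instance of the negative dependence of multinomial counts [13].
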